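# Minimax Regret at Every Gap for Lifelong Learning with Branching Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong learning with branching experts, a sequence of tasks shares one good representation, and the available representations and predictors multiply over time. Wu, Hong and Lu (2021) gave one algorithm for both adversarial and stochastic losses. We improve both of their guarantees, by a polynomial factor in the stochastic setting, with a single algorithm that needs no tuning. First, we determine the stochastic minimax regret up to a constant factor as a function of the two loss gaps, whenever the number of representations is at least five times the square of the number of tasks. The rate shows that a gap far too small to detect can already remove the cost of branching. Second, we determine the minimax regret when the steps fall into $S$ unknown groups within which the losses are exchangeable. As $S$ varies, this connects the stochastic and adversarial settings and attains the known lower bounds at both ends.

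**Keywords:** Lifelong Learning; Branching Experts; Minimax Regret

## 1. Introduction

A learner who consults $N$ experts for $T$ steps can keep the regret within $\mathcal O(\sqrt{T\log N})$, provided that all the experts are on hand from the start. In the branching experts problem of Gofer et al. (2013), experts who have behaved alike so far share a representative, and their group splits when they begin to differ. Wu et al. (2021) carried this model over to lifelong learning. There are $K$ tasks, and an action consists of a representation and a predictor. The benchmark keeps one representation throughout but may change its predictor with the task.

Suppose that at most $N_G$ representations are revealed, each with at most $N_H$ predictors per task. Let $M_G$ and $M_H$ count the branching steps of the two kinds along the path to the best representation. Apart from an approximation term, Theorem 5 of Wu et al. (2021) bounds the adversarial regret by
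$$\mathcal O\Big(\sqrt{T(M_G\log N_G+\log T)}+\sqrt{TM_H\log N_H}\Big).\tag{1}$$
For stochastic losses with gaps $\Delta_G$ and $\Delta_H$, their Theorem 6 gives
$$\mathcal O\Big(\min\Big\{\frac{\log(N_GT)+K\log N_H}{\min\{\Delta_G,\Delta_H\}},\ \sqrt{T(M_G\log N_G+\log T)}+\sqrt{TK\log N_H}\Big\}\Big).\tag{2}$$

Once either gap is small, (2) charges the full adversarial price for representations. We ask how much of that price is real. As an illustration, take $K=M_G=\log N_G=T^{1/4}$, two predictors, and both gaps equal to $T^{-1/2}$. Both expressions in (2) have order $T^{3/4}$, as does the bound obtained by learning each task afresh. We show that the minimax regret has order $T^{5/8}$.

### 1.1. Related Works

#### 1.1.1. Branching experts

Gofer et al. (2013) gave upper and lower bounds for one adversarial task, and Cohen and Mannor (2017) obtained bounds in terms of empirical covering numbers. With i.i.d. losses, the regret depends only logarithmically on the number of representatives (Hazan et al., 2016). Wu et al. (2021) achieved both behaviors at once. Their stochastic guarantee for one task does not cover even a single change of distribution at an unknown time.

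#### 1.1.2. Tracking and changing environments

Mourtada and Maillard (2017) used Markov priors to compete with sequences that switch only to newly arrived experts. Their bounds are for exp-concave losses and cost a logarithm of the time for each switch. We use the same comparison class, with a prior that does not refer to time.

Lazaric and Munos (2009) reused a cover built from past samples to predict future ones. C. Wu et al. (2023) showed that $\mathcal O(S)$ updates of such a cover suffice when the instances come from $S$ distributions, which may be scheduled adaptively. For a known class of VC dimension $d$, they obtained regret $\mathcal O(\sqrt{STd\log T})$, roughly when $S^3d$ is polynomially smaller than $T$. That idea is the closest precedent for our Lemma 3. We apply it only in the analysis, for every $S$, and obtain the sharp logarithmic factor.

#### 1.1.3. Lifelong learning

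Alquier et al. (2017) studied regret when both tasks and samples arrive online. Our notion of regret, and the use of one predictor learner per representation, come from Wu et al. (2019). For the branching case, (1) and (2) are the best bounds we know of. A recent thesis (Grant-Hagen, 2026) considers stochastically constrained adversaries in lifelong learning. We have not compared our bounds with it, and we claim no novelty for the special case of fixed sets with large gaps.

### 1.2. Roadmap

Section 3 treats one task. We compete with sequences that switch only to new experts, and then show that exchangeability allows most switches of the best expert's representative to be skipped. Section 4 applies this to representations and predictors together. It also uses a second effect: with gap $\Delta_G$, the best representation can stay hidden for only about $(\log N_G)/\Delta_G$ steps, although identifying it may take $(\log N_G)/\Delta_G^2$ steps. Section 5 gives matching lower bounds. The proofs are in the appendices.

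### 1.3. Contribution

Our main result, Theorem 6, replaces (2) with a sum of two separate costs, one for representations and one for predictors. The sum is optimal at all gaps in $[0,1/4]$ when $N_G\ge5K^2$. Theorem 5 shows that the same algorithm is optimal for every number $S$ of exchangeable groups, with no such condition on $N_G$. In particular, it improves (1). The algorithm is assembled from known tools, which we credit as they appear. The new parts are the rates, the thinning argument behind them, and the lower bound for small gaps.

## 2. Preliminaries

Logarithms are natural, hidden constants are absolute, and $x/0=\infty$. Define
$$\Phi(m,N)=m\log(e+N/m).$$
This function is concave, increasing in each argument, and satisfies $\Phi(cm,cN)=c\,\Phi(m,N)$. Hence $\sum_i\Phi(m_i,N_i)\le\Phi(\sum_im_i,\sum_iN_i)$, and $\Phi(cm,N)\le c\,\Phi(m,N)$ for $c\ge1$. Also $\Phi(m,N)\ge\max\{m,\log N\}$ for $m\ge1$.

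The representation set $G$ and predictor set $H$ are countable and may be infinite. The steps $[T]=\{1,\dots,T\}$ are divided into $K$ consecutive tasks of lengths $T_k\ge1$. Step $t$ belongs to task $k(t)$, and the learner is told when a task begins. At step $t$ the learner sees a finite nonempty list $G_t$ of active representations and, for each $g\in G_t$, a finite nonempty list $H_t^g$ of active predictors. It chooses a distribution $p_t$ on active pairs, suffers $\langle p_t,\ell_t\rangle$ for a loss $\ell_t:G\times H\to[0,1]$, and sees the losses of all active pairs.

Lists grow by appending, and positions start from $0$. A representation that is new at step $t>1$ has a parent $g'\in G_{t-1}$, and its predictor list extends $H_{t-1}^{g'}$. At the start of a task, the predictor lists may be replaced arbitrarily.

**Assumption 2.1** *Every $g\in G$ has a representative $\pi_t(g)\in G_t$, equal to $g$ if $g$ is active, such that $|\ell_s(g,h)-\ell_s(\pi_t(g),h)|\le\varepsilon$ for all $s<t$ and $h\in H$. If $\pi_t(g)\ne\pi_{t-1}(g)$, then $\pi_t(g)$ is a new child of $\pi_{t-1}(g)$.*

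**Assumption 2.2** *For every $g\in G_t$ and $h\in H$ there is $\pi_t^g(h)\in H_t^g$ such that $|\ell_s(g,h)-\ell_s(g,\pi_t^g(h))|\le\varepsilon$ for all $s<t$ in the current task.*

These are the cover assumptions of Wu et al. (2021), with the second required only within a task. The last sentence of the first spells out their tree structure, in which groups only split; they display this condition only for the step at which $g$ itself is revealed. The maps $\pi$ need only exist and are not shown to the learner.

For a comparator $(g^*,h_1^*,\dots,h_K^*)$, let
$$\ell_t^*=\ell_t(g^*,h^*_{k(t)}),\qquad \mathrm{Reg}=\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t^*\big).$$
The comparator may be any function of the $K$ total loss functions of the tasks. Thus it may be fixed, or best in hindsight. Write $\bar g_t=\pi_t(g^*)$ and $\bar H_t=H_t^{\bar g_t}$. Within a task, $\bar H_t$ extends $\bar H_{t-1}$. We use the following parameters.

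- $N_G,N_H\ge2$ bound the lengths of the lists almost surely.
- $M_G$ bounds the expected number of distinct $\bar g_t$.
- $M_H$ bounds the expected number of steps at which a task begins or $\bar H_t$ grows.

Up to counting initial steps, $M_G$ and $M_H$ can be taken to be the quantities $M_{g^*}$ and $M_H$ of Wu et al. (2021).

In the *stochastic setting*, $\ell_t$ is independent of the history $\mathcal F_t$, which consists of the earlier loss functions and the branching up to step $t$. Its law depends only on the task, with mean $\mu_k$. The comparator is fixed and has gaps $\Delta_G,\Delta_H\in[0,1]$, meaning that
$$\mu_k(g,h)-\mu_k(g^*,h_k^*)\ge\begin{cases}\Delta_G&\text{if }g\ne g^*,\\ \Delta_H&\text{if }g=g^*,\ h\ne h_k^*.\end{cases}$$
Here $\mathbb E\,\mathrm{Reg}$ is the pseudo-regret.

More generally, call the losses *$S$-exchangeable* if $[T]$ has a fixed partition into at most $S$ groups, each inside a task, such that permuting the loss functions within groups preserves their joint law. The groups are unknown and may be interleaved. Stochastic losses are $K$-exchangeable, and each change of distribution at a fixed unknown time adds one group. Any fixed sequence is $T$-exchangeable. Since our algorithms compute $p_t$ deterministically, the case $S=T$ gives bounds for every sequence, including adaptively generated ones.

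We use one published result. For $n\ge2$ slots with losses in $[0,1]$, the algorithm AdaHedge has regret against every slot, at every horizon, at most
$$2\sqrt{V\log n}+\tfrac43\log n+2,\tag{3}$$
where $V$ sums over the steps the variance of the slot losses under its weights (de Rooij et al., 2014, Theorem 6). Our slots will propose distributions $p^i$, which AdaHedge mixes into $p=\sum_i\alpha_ip^i$. For any action $v$, the variance at that step is at most
$$\sum_i\alpha_i\big(\langle p^i,\ell\rangle-\ell(v)\big)^2\le\sum_i\alpha_i(1-p^i(v))=1-p(v).\tag{4}$$

## 3. Single-task learning

In this section there is one task and one representation, and we write $H_t,\pi_t,N,M$ for $H_t^g,\pi_t^g,N_H,M_H$. A *route* is a sequence $x_t\in H_t$ that changes only to experts that are new at that step. A *run* of a sequence is a maximal interval on which it is constant.

**Algorithm 1.** We combine a Markov prior on routes with a mixture of Prod updates over learning rates (Gaillard et al., 2014; Koolen and van Erven, 2015). Such a mixture is also used by Wu et al. (2021). Let $a(v)$ be the position of $v$ in the list. Let $w(i)=1/((i+1)(i+2))$ for integers $i\ge0$ and $w(i)=0$ for $i<0$, so that $\sum_iw(i)=1$. For $u\in H_{t-1}$ and $v$ new at step $t$, put $P_t(u,v)=w(a(v)-a(u))$. The remaining probability goes to $P_t(u,u)$.

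The algorithm restarts in each epoch $[n,2n)$, for $n=1,2,4,\dots$. It uses the rates $\eta_j=2^{j-2}/\sqrt n$ with $j\ge1$ and $\eta_j\le1/2$, and the initial weights $W_n^j(v)=2^{-j}w(a(v))$. With $r_t(u)=\langle p_t,\ell_t\rangle-\ell_t(u)$, it plays and updates by
$$p_t(u)\propto\sum_j\eta_jW_t^j(u),\qquad W_{t+1}^j(v)=\sum_uW_t^j(u)\big(1+\eta_jr_t(u)\big)P_{t+1}(u,v).\tag{5}$$
Its guarantee is proved in Appendix A.1.

**Lemma 1** *For any losses, any $\tau\in\{0,\dots,T\}$, and any route with at most $m$ runs that is constant on the steps $t>\tau$,*
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(x_t)\big)\le\mathcal O\Big(\sqrt{\tau\,\Phi(m,N)}+\sqrt{T\log N}\Big).$$

**Algorithm 2.** To benefit from gaps, we run AdaHedge with Algorithm 1 in the first slot and the active experts, in order, in the next slots. Empty slots copy the first. The number of slots is the least sufficient number of the form $2^{2^j}$, $j\ge0$, and we restart AdaHedge whenever it changes. Appendix A.2 proves the following.

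**Lemma 2** *For any losses and any horizon, (a) Algorithm 2 satisfies the bound of Lemma 1, and (b) for every $h\in H$ and $\theta\in(0,1]$,*
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(h)\big)\le\theta\sum_t(1-p_t(h))+|\{t:h\notin H_t\}|+\mathcal O\Big(\frac{\log N}\theta\Big).$$

**Regret bounds.** It remains to find a good route with few runs. A *thinning* of a sequence keeps its first run and some of the others, and holds the previous value during each discarded run. A thinning of a route is a route. The next lemma, proved in Appendix A.3, is our main tool. We state it for pseudometrics so that it applies to representations too.

**Lemma 3** *Let $d_1,\dots,d_n$ be random pseudometrics, bounded by $1$, on a countable set $X$, and let $x^*\in X$ be random. Suppose that $[n]$ has a fixed partition into at most $S$ groups such that permuting the $d_t$ within groups preserves the law of $(x^*,d_1,\dots,d_n)$. Suppose also that:*

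1. *Almost surely there are $N$ points such that every $x\in X$ is within $\gamma$ of one of them under all of $d_1,\dots,d_{n-1}$ simultaneously.*
2. *The random sequence $\bar x_1,\dots,\bar x_n$ has at most $M$ runs in expectation, and $d_s(\bar x_t,x^*)\le\gamma$ for $s<t$.*
3. *$\bar x_t=x^*$ for $t>\tau$, where $\tau\in\{0,\dots,n\}$ is random and $\max\{1,\mathbb E\tau\}\le T_0$.*

*Let $m=\min\{M,S\}$, and let $C\subseteq[n]$ be random with $\mathbb E|C|\le\kappa S$. Then some thinning $x$ of $\bar x$ keeps all runs meeting $C\cup(\tau,n]$, keeps at most $(4+\kappa)m$ runs in expectation, and satisfies*
$$\mathbb E\sum_td_t(x_t,x^*)\le3\gamma n+\mathcal O\Big((1+\kappa)\sqrt{T_0\,\Phi(m,N)}\Big).$$

The sequence $\bar x$, the time $\tau$ and the set $C$ may all depend on future losses. In Appendix A.4 we deduce the following.

**Theorem 4** *For one task with $S$-exchangeable losses, the expected regret of Algorithm 2 is at most $\mathcal O\big(\sqrt{T\,\Phi(\min\{M,S\},N)}+\varepsilon T\big)$.*

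For example, with a constant number of unannounced changes of distribution, the regret is $\mathcal O(\sqrt{T\log N}+\varepsilon T)$ however often the experts branch.

## 4. Lifelong learning with branching experts

**Algorithm 3.** We run two learners and mix their distributions by AdaHedge with two slots.

The *pair learner* applies the epochs and the update (5) to active pairs. A pair $v=(g,h)$ has label $(a(v),b(v))$, the positions of $g$ in $G_t$ and of $h$ in $H_t^g$. Initial weights are $2^{-j}w(a(v))w(b(v))$. Inside a task,
$$P_t(u,v)=w(a(v)-a(u))\,w(b(v)-b(u))$$
for each newly active pair $v$, and the remaining probability goes to $P_t(u,u)$. At the first step of a task, $P_t(u,v)=w(a(v)-a(u))\,w(b(v))$ for every active $v$.

The *two-level learner* follows the design of Wu et al. (2019). Each active $g$ has its own copy of Algorithm 2 on $H_t^g$, with losses $\ell_t(g,\cdot)$ and distribution $q_t^g$. This copy starts when $g$ is revealed and restarts with every task. One further copy runs across all tasks on $G_t$, with losses $z_t(g)=\langle q_t^g,\ell_t(g,\cdot)\rangle$ and distribution $q_t$. The learner gives $(g,h)$ probability $q_t(g)q_t^g(h)$.

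Algorithm 3 uses none of the problem parameters and needs no past losses of newly revealed experts. Its time per step is polynomial in $\log t$ and the numbers of pairs active at that step and the previous one.

**Regret bounds.** Our first bound, proved in Appendix B.1, includes the adversarial setting.

**Theorem 5** *Let the losses be $S$-exchangeable, and put $m_G=\min\{M_G,S\}$ and $m_H=\min\{M_H,S\}$. The expected regret of Algorithm 3 is at most*
$$\mathcal O\Big(\sqrt{T\,\Phi(m_G,N_G)}+\sqrt{T\,\Phi(m_H,KN_H)}+\varepsilon T\Big).$$

For $S=T$, this removes $\log T$ from (1) and reduces its other logarithms to $\log(e+N_G/M_G)$ and $\log(e+KN_H/M_H)$. For $S=K$, it replaces $M_G$ in (2) by
$$K'=\min\{K,M_G\}.$$
These two cases attain the lower bounds in Theorems 8 and 9 of Wu et al. (2021).

To state our main result, define $T_G=\min\{T,(\log N_G)/\Delta_G\}$ and
$$R_G=\min\Big\{T_G,\ \sqrt{T\log N_G}+\sqrt{T_G\,\Phi(K',N_G)}\Big\},\qquad R_H=\min\Big\{T,\ \frac{K\log N_H}{\Delta_H},\ \sqrt{TK\log N_H}\Big\}.$$
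The proof is in Appendix B.2.

**Theorem 6** *In the stochastic setting with $\varepsilon\le\min\{\Delta_G,\Delta_H\}/8$, the pseudo-regret of Algorithm 3 is $\mathcal O(R_G+R_H)$. For arbitrary $\varepsilon$ it is $\mathcal O(R_G+R_H+\varepsilon T)$, where any gap below $8\varepsilon$ is replaced by $0$.*

The condition on $\varepsilon$ is the one under which (2) was proved, and $R_G+R_H$ never exceeds (2) by more than a constant factor. For fixed positive gaps, the regret is bounded independently of $T$. Moreover, a small predictor gap no longer raises the cost of learning the representation, or conversely.

When $N_G\ge5K^2$ and $K'\le\sqrt{T/\log N_G}$, the cost $R_G$ passes through four regimes.

| Range of $\Delta_G$ | Order of $R_G$ |
|---|---|
| up to $(\log N_G)/T$ | $\sqrt{TK'\log N_G}$ |
| from $(\log N_G)/T$ to $K'(\log N_G)/T$ | $\sqrt{K'/\Delta_G}\,\log N_G$ |
| from $K'(\log N_G)/T$ to $\sqrt{(\log N_G)/T}$ | $\sqrt{T\log N_G}$ |
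| above $\sqrt{(\log N_G)/T}$ | $(\log N_G)/\Delta_G$ |

In the third regime the gap is too small to help a learner with a fixed set of experts, yet it removes the entire cost of branching.

## 5. Lower Bounds

In both results below, the hard instance may choose the task lengths.

### 5.1. Adversarial and exchangeable settings

Theorem 5, together with the trivial bound $T$, is tight for every $S$. We prove this in Appendix C.2, using phases as in earlier lower bounds for branching experts (Gofer et al., 2013; Wu et al., 2021).

**Theorem 7** *Take integers $K\le S\le T$, $N_G,N_H\ge2$, $1\le M_G\le N_G$ and $K\le M_H\le KN_H$, and let $\varepsilon\in[0,1]$. For every learner, some $S$-exchangeable instance with these parameters forces expected regret*
$$\Omega\Big(\min\Big\{T,\ \sqrt{T\,\Phi(m_G,N_G)}+\sqrt{T\,\Phi(m_H,KN_H)}+\varepsilon T\Big\}\Big).$$

### 5.2. Stochastic setting

All four regimes in the table are unavoidable, as we prove in Appendix C.3.

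**Theorem 8** *Take integers $T\ge K\ge1$, $N_G\ge5K^2$, $N_H\ge2$ and $M_G\ge1$, and let $\Delta_G,\Delta_H\in[0,1/4]$. For every learner, some stochastic instance with these parameters and $\varepsilon=0$ forces pseudo-regret $\Omega(R_G+R_H)$.*

The condition on $N_G$ holds in the usual lifelong regime, where representations far outnumber tasks. For smaller $N_G$, Theorem 6 still holds and is tight at zero gaps, but we do not claim that it is tight at every gap.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 1

Fix the epoch starting at $n$. The choice of $p_t$ gives $\sum_{j,u}\eta_jW_t^j(u)r_t(u)=0$, and the rows of $P_t$ sum to at most $1$. So the total weight never exceeds $1$.

Let $\omega$ be the initial factor $w(a(x_n))$ times the product of the route's transition probabilities in the epoch. For any $\Lambda\ge\max\{1,\log(1/\omega)\}$ we get
$$2^{-j}e^{-\Lambda}\prod_t(1+\eta_jr_t(x_t))\le1.$$
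Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, this gives $\sum_tr_t(x_t)\le\eta_jn+(\Lambda+j)/\eta_j$. If $\Lambda\le n$, choose $j$ with $2^{j-1}\le\sqrt\Lambda<2^j$. Then $\eta_j\le1/2$ and $j\le\Lambda$, so within the epoch
$$\sum_tr_t(x_t)\le9\sqrt{n\Lambda}.\tag{6}$$
If $\Lambda>n$, then (6) is trivial.

Entering a run contributes a factor $w(i)\ge\frac12(1+i)^{-2}$ to $\omega$, where $i$ is the increase in position, measured from $0$ for the first run of the epoch. Each expert is new only once, so the probabilities of leaving during a run sum to at most $1-w(0)=1/2$. Staying therefore contributes a factor of at least $1/2$. The increases sum to at most $N$, and concavity gives
$$\log(1/\omega)\le m\log4+2m\log(1+N/m)\le4\Phi(m,N).$$
In epochs with $n>\tau$ we may replace $m$ by $1$. Summing (6) separately over the epochs with $n\le\tau$ and $n>\tau$ proves the lemma. ∎

### A.2. Proof of Lemma 2

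The logarithms of the slot counts used sum to at most $4\log(N+1)$. Consider any strategy that coincides with one slot between any two consecutive restarts. By (3) and Cauchy–Schwarz, the regret against it is at most $\mathcal O(\sqrt{V\log N}+\log N)$, where $V\le T$ is the total variance.

Against Algorithm 1 this regret is also at most $T$, so it is at most $\mathcal O(\sqrt{T\log N})$. This proves (a).

For (b), use the strategy that follows Algorithm 1 until $h$ is revealed and follows $h$ afterwards. Between restarts it coincides with the eventual slot of $h$ if that slot exists, and with the first slot otherwise. Its total loss is at most $\sum_t\ell_t(h)+|\{t:h\notin H_t\}|$. By (4), $V\le\sum_t(1-p_t(h))$. Finally, $c\sqrt{V\log N}\le\theta V+c^2(\log N)/(4\theta)$ for any $c>0$. ∎

### A.3. Proof of Lemma 3

The sequence $\bar x$ has at most $\tau+1$ runs, so $M'=\min\{M,2T_0\}$ bounds their expected number. If $M'\le2S$, keep them all; note that $M'\le2m$. We have $d_t(\bar x_t,x^*)\le\gamma$ whenever $\bar x_t=\bar x_{t+1}$. So the expected total distance is at most $\gamma n+M'\le\gamma n+2\sqrt{T_0m}$.

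Otherwise $m=S<T_0$. Set
$$L=\lceil T_0/S\rceil,\qquad\lambda=\log(e+N/S),\qquad r=\lceil\sqrt{L\lambda}\,\rceil.$$

*The thinning.* Remove step $n$, and cut each group in time order into blocks of $L$ steps, the last possibly shorter. Call the first $r$ steps of a block *early*. Each block with more than $r$ steps has a *checkpoint*, its $(r+1)$-th step. Number these blocks $B_1,B_2,\dots$ so that their checkpoints satisfy $c_1<c_2<\cdots$.

Let $\beta$ count all blocks that begin by step $\tau$. Then $\beta\le S+\tau/L$, so $\mathbb E\beta\le2S$. Keep exactly the runs that meet
$$C\cup\{1,\tau+1\}\cup\{c_j:c_j\le\tau\}.$$
Their number $q$ satisfies $\mathbb Eq\le\kappa S+2+2S\le(4+\kappa)S$.

*A tail bound for each cover point.* Fix an enumeration of $X^N$, and let $(y_1,\dots,y_N)$ be the first tuple satisfying condition 1. Permuting the $d_t$ within blocks does not change this tuple. Define
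$$Y_i=\{t<n:d_t(y_i,x^*)>2\gamma\},\qquad Z_i=\sum_j|Y_i\cap B_j|\cdot\mathbf 1\{Y_i\cap[1,c_j)=\emptyset\}.$$
The law of $Y_i$ is invariant under permutations within blocks. Thus, given the sizes $b_j=|Y_i\cap B_j|$, the sets $Y_i\cap B_j$ are independent uniform subsets of those sizes.

For $z>0$, let $j$ be the first index with $b_1+\dots+b_j\ge z$; if there is none, then $Z_i<z$. The event $Z_i\ge z$ forces $Y_i$ to miss $[1,c_j)$, which contains the early steps of all of $B_1,\dots,B_j$. This has conditional probability at most $\prod_{l\le j}(1-b_l/|B_l|)^r$. Therefore
$$\Pr(Z_i\ge z)\le e^{-rz/L}.\tag{7}$$

*Counting errors.* Call $t$ an error if $d_t(x_t,x^*)>3\gamma$. There is no error after $\tau$, and at most $r\beta$ errors are early. Assign to each value taken by $x$ a point $y_i$ that covers it. At most $q$ indices are used.

Consider an error $t<n$ that is not early. Say $t\in B_j$, and let $y_i$ be assigned to $x_t$. The triangle inequality gives $t\in Y_i$. Also $c_j\le t\le\tau$, so the run containing $c_j$ was kept, and $x_t=\bar x_s$ for some $s\in[c_j,t]$. By condition 2 and the triangle inequality, $Y_i$ misses $[1,c_j)$. Hence $t$ is counted in $Z_i$.

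With $u=L\lambda/r$, the number of errors is therefore at most
$$1+r\beta+qu+\sum_{i=1}^N(Z_i-u)_+.$$
By (7), the last sum has expectation at most $N(L/r)e^{-\lambda}\le SL/r$. The expected number of errors is thus $\mathcal O((1+\kappa)S\sqrt{L\lambda})$. Since $L\le2T_0/S$, this is $\mathcal O((1+\kappa)\sqrt{T_0\Phi(S,N)})$. Each error contributes at most $1$ to the total distance, and every other step at most $3\gamma$. ∎

### A.4. Proof of Theorem 4

We first turn the representatives $\pi_s(h^*)$ of the comparator into a route. Let $s(t)$ be the last step $s$ with $\pi_s(h^*)\in H_t$, and put $\bar h_t=\pi_{s(t)}(h^*)$. Since $s(t)\ge t$, the losses of $\bar h_t$ and $h^*$ differ by at most $\varepsilon$ before step $t$. The function $s(t)$ is nondecreasing, and $s(t)>s(t-1)$ implies $\bar h_t\notin H_{t-1}$. So $\bar h$ is a route with at most $M$ runs in expectation.

Apply Lemma 3 with $d_t(h,h')=|\ell_t(h)-\ell_t(h')|$, $\gamma=\varepsilon$, $\tau=T_0=T$ and $C=\emptyset$. The list $H_T$ supplies the cover. The required invariance holds because permutations leave the total losses, and hence $h^*$, unchanged. Applying Lemma 2(a) to the thinned route and using Jensen's inequality finishes the proof. ∎

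## Appendix B. Proofs in Section 4

Throughout, $\tau$ is the number of steps at which $g^*$ is inactive, $T_0=\max\{1,\mathbb E\tau\}$, and
$$\Gamma=\sqrt{T\log N_G}+\sqrt{T_0\,\Phi(m_G,N_G)}.$$
We use the pseudometrics
$$d_t^G(g,g')=\sup_h|\ell_t(g,h)-\ell_t(g',h)|,\qquad d_t^H(h,h')=|\ell_t(g^*,h)-\ell_t(g^*,h')|.$$
They have the invariance required by Lemma 3, since permutations within tasks do not change the comparator.

Let $C$ be any random set with $\mathbb E|C|\le4S$. Apply Lemma 3 to the route $\bar g$, with cover $G_T$. We obtain a thinning $g_t$ that keeps the runs meeting $C$ and equals $g^*$ after $\tau$. Its number of runs $m$ and its total distance $D=\sum_td_t^G(g_t,g^*)$ satisfy
$$\mathbb Em\le8m_G,\qquad\mathbb ED=\mathcal O(\Gamma+\varepsilon T),\qquad\mathbb E\sqrt{\tau\,\Phi(m,N_G)}=\mathcal O(\Gamma).\tag{8}$$
The last bound follows from Cauchy–Schwarz and Jensen's inequality.

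By (3), the regret of Algorithm 3 exceeds that of either of its two learners by at most $2\sqrt V+3=\mathcal O(\sqrt T)$.

### B.1. Proof of Theorem 5

*Predictors.* Fix task $k$. For every $h$, the predictor $\pi_t^{\bar g_t}(h)\in\bar H_t$ is within $3\varepsilon$ of $h$ under $d_s^H$, for all earlier steps $s$ of the task. This uses Assumption 2.1 twice and Assumption 2.2 once. So the construction of Appendix A.4 gives a route in the lists $\bar H_t$, and the task's last list is a cover of radius $3\varepsilon$.

Thin this route by Lemma 3, with both time parameters equal to $T_k$ and $\kappa=0$. Let $m_k$ be the resulting value of the lemma's parameter $m$, so that $\sum_km_k\le m_H$. Concatenate the thinned routes into a sequence $h_t$, and let $C$ consist of the first steps of all kept runs. Then $C$ contains every task start, and $\mathbb E|C|\le4m_H\le4S$. By Cauchy–Schwarz and the superadditivity of $\Phi$,
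$$\mathbb E\sum_td_t^H(h_t,h^*_{k(t)})=\mathcal O\Big(\sqrt{T\,\Phi(m_H,KN_H)}+\varepsilon T\Big).\tag{9}$$

*Pairs.* Take $g_t$ from (8) for this $C$, and put $u_t=(g_t,h_t)$. At a task start, $g_t=\bar g_t$ and $h_t\in\bar H_t$, so $u_t$ is active. Inside a task, an unchanged pair stays active, and there are two kinds of change.

- If $g_t\ne g_{t-1}$, then $g_t=\bar g_t$ is new and $h_t\in\bar H_t$. So $u_t$ is newly active.
- If only $h_t$ changes, then $t\in C$ and $g_t=\bar g_t$. This representation is not new, so $\bar g_{t-1}=\bar g_t$. Since $h_t\in\bar H_t\setminus\bar H_{t-1}$, again $u_t$ is newly active.

In all cases $b(u_t)$ is the position of $h_t$ in $\bar H_t$. Thus $a(u_t)$ never decreases. Within a task, $b(u_t)$ never decreases and changes only at steps of $C$.

*The weight of this sequence.* Cut an epoch at all task starts and all changes of $u_t$. There are at most $m+|C|$ pieces. Entering a piece contributes $w(i)w(j)$ to the weight $\omega$ of the sequence. Here $i$ is the increase in $a$, measured from $0$ at the epoch start, and $j$ is the increase in $b$, measured from $0$ at the epoch start and at task starts. Each label is new at most once in a task, so staying through the piece contributes at least $w(0)^2=1/4$.

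At most $m$ of the $i$'s are nonzero, and they sum to at most $N_G$. At most $|C|$ of the $j$'s are nonzero, and they sum to at most $KN_H$. By concavity,
$$\log(1/\omega)\le(m+|C|)\log16+2\Phi(m,N_G)+2\Phi(|C|,KN_H)\le5\Phi(m,N_G)+5\Phi(|C|,KN_H).$$
In epochs beginning after $\tau$, we may replace $m$ by $1$.

The derivation of (6) used only that the initial weights and the rows of $P_t$ sum to at most $1$, so it applies to the pair learner. Sum it over the epochs, and note that
$$\ell_t(u_t)-\ell_t^*\le d_t^G(g_t,g^*)+d_t^H(h_t,h^*_{k(t)}).$$
With (8), (9) and Jensen's inequality, we obtain
$$\mathbb E\,\mathrm{Reg}\le\mathcal O\Big(\Gamma+\sqrt{T\,\Phi(m_H,KN_H)}+\varepsilon T\Big).\tag{10}$$
The theorem follows since $T_0\le T$. ∎

### B.2. Proof of Theorem 6

We first bound how long an optimal expert can stay hidden. The argument is the double sampling proof of the ε-net theorem (Haussler and Welzl, 1987), which avoids a union bound over $G$ or $H$.

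**Lemma 9** *Let $\Delta\in(0,1]$, $\varepsilon\le\Delta/8$ and $N\ge2$. Let $f_1,\dots,f_n$ be independent random functions from a countable set to $[-1,1]$, with $\mathbb Ef_t(x)\ge\Delta$ for all $t,x$. Suppose that almost surely there are $N$ vectors such that every $(f_t(x))_{t\le n}$ is within $2\varepsilon$ of one of them in the maximum norm. Let $\nu$ be the largest $s\le n$ such that some $x$ has $f_t(x)\le3\varepsilon$ for all $t\le s$, or $0$ if there is none. Then $\mathbb E\nu=\mathcal O((\log N)/\Delta)$.*

**Proof.** Fix $s$ with $64/\Delta\le s\le n$, and take an independent copy $f'$ of the sequence. Let $\mathcal E$ be the event that some $x$ has $f_t(x)\le3\varepsilon$ for all $t\le s$, and $f_t'(x)>7\varepsilon$ for at least $s\Delta/16$ of these steps.

For fixed $x$, we have $\Pr(f'_t(x)>7\varepsilon)\ge\Delta-7\varepsilon\ge\Delta/8$. The number of such steps has mean at least $s\Delta/8\ge8$ and variance at most its mean. By Chebyshev's inequality, it reaches half its mean with probability at least $1/2$. Hence $\Pr(\nu\ge s)\le2\Pr(\mathcal E)$.

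Now swap each pair $f_t,f_t'$ independently with probability $1/2$. This preserves the law. Condition on the unswapped functions, which are covered by $N^2$ pairs of vectors. For $\mathcal E$ to occur, one of these pairs must, after swapping, have all its first entries up to $s$ at most $5\varepsilon$, and at least $s\Delta/16$ of the corresponding second entries above $5\varepsilon$. If this is possible for a given pair, it fixes the outcomes of at least $s\Delta/16$ swaps. So $\Pr(\nu\ge s)\le2N^2\,2^{-s\Delta/16}$. Summing these bounds, capped at $1$, proves the lemma. ∎

From now on each gap is either $0$ or at least $8\varepsilon$. Any bound with a zero gap in a denominator is vacuous, so in proving it we may assume that gap is positive.

Apply Lemma 9 on $G\setminus\{g^*\}$ to $f_t(g)=\ell_t(g,h^*_{k(t)})-\ell_t^*$, for $t<T$. The list $G_T$ supplies the cover. If $g^*\notin G_{s+1}$, then $\bar g_{s+1}$ witnesses $\nu\ge s$. So $\tau\le\nu+1$.

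Next apply it on $H\setminus\{h_k^*\}$ to $f_t(h)=\ell_t(g^*,h)-\ell_t^*$, over all steps of task $k$ except its last step $t'$. The pairs $(\bar g_{t'},h)$ with $h\in\bar H_{t'}$ supply a cover of radius $2\varepsilon$. If $h_k^*\notin\bar H_t$, then $\pi_t^{\bar g_t}(h_k^*)\neq h_k^*$ is a witness for all earlier steps of the task. Writing $\sigma=|\{t:h^*_{k(t)}\notin\bar H_t\}|$, we conclude that
$$\mathbb E\tau=\mathcal O\Big(\frac{\log N_G}{\Delta_G}\Big),\qquad\mathbb E\sigma=\mathcal O\Big(\frac{K\log N_H}{\Delta_H}\Big).\tag{11}$$
In particular, $T_0=\mathcal O(T_G)$.

Here $S=K$, so $m_G=K'$ and $m_H=K$. We show that each of the following bounds the pseudo-regret, up to a constant factor:

- (i) $\Gamma+\sqrt{TK\log N_H}+\varepsilon T$;
- (ii) $(\log N_G)/\Delta_G+\sqrt{TK\log N_H}+\varepsilon T$;
- (iii) $(\log N_G)/\Delta_G+K(\log N_H)/\Delta_H$;
- (iv) $\Gamma+K(\log N_H)/\Delta_H+\varepsilon T$.

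Bound (i) is (10). The others use the two-level learner, whose pseudo-regret we call $R$, and the self-bounding argument of Gaillard et al. (2014).

*Bound (ii).* Let $Q=\mathbb E\sum_{t>\tau}(z_t(g^*)-\ell_t^*)$, and set $z_t(g^*)=\ell_t^*$ for $t\le\tau$. The gap gives $R\ge\Delta_G\,\mathbb E\sum_t(1-q_t(g^*))$. Apply Lemma 2(b) to the copy on $G_t$, with $\theta=\Delta_G/2$. By (11), $R\le Q+R/2+\mathcal O((\log N_G)/\Delta_G)$, so
$$R\le2Q+\mathcal O\big((\log N_G)/\Delta_G\big).\tag{12}$$

In each task in which it runs, the copy belonging to $g^*$ starts at a stopping time. Given the history at that time, its losses are i.i.d. and its lists satisfy Assumption 2.2. Theorem 4 with $S=1$ bounds its expected regret by $\mathcal O(\sqrt{T_k\log N_H}+\varepsilon T_k)$. Hence $Q=\mathcal O(\sqrt{TK\log N_H}+\varepsilon T)$. Adding the mixing cost $\mathcal O(\sqrt T)$ gives (ii).

*Bound (iii).* The event $t>\tau$ is determined by $\mathcal F_t$, so
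$$Q\ge\Delta_H\,\mathbb E\sum_{t>\tau}\big(1-q_t^{g^*}(h^*_{k(t)})\big).$$
Apply Lemma 2(b) with $\theta=\Delta_H/2$ to each copy belonging to $g^*$. This gives $Q\le Q/2+\mathbb E\sigma+\mathcal O(K(\log N_H)/\Delta_H)$. By (11) and (12), $R$ satisfies (iii).

For the mixing cost, let $\Delta=\min\{\Delta_G,\Delta_H\}$. By (4),
$$\mathbb EV\le\mathbb E\sum_t\big(1-p_t(g^*,h^*_{k(t)})\big)\le\mathbb E\,\mathrm{Reg}/\Delta.$$
Thus $\mathbb E\,\mathrm{Reg}\le R+2\sqrt{\mathbb E\,\mathrm{Reg}/\Delta}+3$, which implies $\mathbb E\,\mathrm{Reg}\le2R+4/\Delta+6$. This gives (iii).

*Bound (iv).* Let $C$ contain, for each task $k$, its first step with $h_k^*\in\bar H_t$, if there is one. Take $g_t$ from (8). For such a step $c$ and any $t\ge c$ in the same task, $g_t=\bar g_s$ for some $s\in[c,t]$. So $h_k^*\in\bar H_s\subseteq H_t^{g_t}$. Hence $h^*_{k(t)}\notin H_t^{g_t}$ on at most $\sigma$ steps.

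For active $g$, put $y_t(g)=\langle q_t^g,\ell_t(g^*,\cdot)\rangle-\ell_t^*$, and define
$$A=\sum_ty_t(g_t),\qquad U=\sum_t\big(1-q_t^{g_t}(h^*_{k(t)})\big).$$
Cut the runs of $g_t$ at task starts. There are at most $m+K$ pieces, and $\mathbb Em\le8K$. Each piece begins exactly when the copy belonging to its representation starts or restarts. Lemma 2(b) holds for every loss sequence and horizon, so we may apply it to each piece with $\theta=\Delta_H/2$. Replacing $\ell_t(g_t,\cdot)$ by $\ell_t(g^*,\cdot)$ costs at most $2D$ in total. Therefore
$$\mathbb EA\le\tfrac{\Delta_H}2\,\mathbb EU+2\,\mathbb ED+\mathbb E\sigma+\mathcal O\big(K(\log N_H)/\Delta_H\big).\tag{13}$$

We next bound $\mathbb EU$ in terms of $\mathbb EA$. This needs care, because $g_t$ may depend on the future. Let $\xi_t(g)=y_t(g)-\mathbb E[y_t(g)\mid\mathcal F_t]\in[-2,2]$. The predictor gap gives
$$\Delta_HU\le A-\sum_t\xi_t(g_t).$$
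For the analysis only, run Algorithm 1 on the lists $G_t$ with losses $(2+\xi_t(g))/4$. Its distribution at step $t$ is determined by $\mathcal F_t$, so its expected loss is $1/2$ per step. Lemma 1 against the route $g_t$, together with (8), gives $-\mathbb E\sum_t\xi_t(g_t)\le\mathcal O(\Gamma)$. Hence $\Delta_H\mathbb EU\le\mathbb EA+\mathcal O(\Gamma)$.

Substituting into (13) and using (8) and (11) shows that $\mathbb EA$ satisfies (iv). Lemma 2(a) for the copy on $G_t$ gives $R\le\mathcal O(\Gamma)+\mathbb EA+\mathbb ED$. The mixing cost is $\mathcal O(\Gamma)$, so (iv) follows.

*Conclusion.* The four bounds and the trivial bound $T$ give pseudo-regret
$$\mathcal O\Big(\min\{T_G,\ \Gamma+\varepsilon T\}+\min\Big\{T,\ \frac{K\log N_H}{\Delta_H},\ \sqrt{TK\log N_H}+\varepsilon T\Big\}\Big).$$
This is $\mathcal O(R_G+R_H+\varepsilon T)$. If both gaps are at least $8\varepsilon$, then $\min\{x,y\}\le\sqrt{xy}$ gives
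$$\min\Big\{\frac{\log N_G}{\Delta_G},\varepsilon T\Big\}\le\sqrt{T\log N_G},\qquad\min\Big\{\frac{K\log N_H}{\Delta_H},\varepsilon T\Big\}\le\sqrt{TK\log N_H}.$$
So both occurrences of $\varepsilon T$ can be dropped. ∎

## Appendix C. Proofs in Section 5

### C.1. A single phase

We use the standard experiment with $b\ge2$ independent coins, all tossed at each step. A uniformly random *winner* $i^*$ has mean $1/2-\delta$, and the others are fair. The learner puts masses $p_t(i)$, summing to at most $1$, on the coins.

**Lemma 10** *Let $n\ge1$, $\Delta\in[0,1/2]$ and $\delta=\max\{\Delta,\min\{1/2,\sqrt{(\log b)/(8n)}\}\}$. Then every learner satisfies*
$$\delta\sum_{t\le n}\mathbb E[1-p_t(i^*)]=\Omega\big(\min\{n,\sqrt{n\log b},(\log b)/\Delta\}\big).$$

**Proof.** Let $\mathbb E_0$ refer to all coins being fair. Let $L_i$ be the likelihood ratio of the first $t-1$ steps when $i$ wins, so that $\mathbb E_0L_i^2=(1+4\delta^2)^{t-1}$. If $t-1\le(\log b)/(8\delta^2)$, this is at most $\sqrt b$. Then
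$$\mathbb Ep_t(i^*)=\frac1b\,\mathbb E_0\sum_ip_t(i)L_i\le\frac1b\Big(\sum_i\mathbb E_0L_i^2\Big)^{1/2}\le b^{-1/4}<0.85.$$
The left side in the lemma is thus at least $0.15\,\delta\min\{n,(\log b)/(8\delta^2)\}$. Substituting $\delta$ gives the claim. ∎

Side information independent of the experiment does not affect the lemma, since we may condition on it. Below we draw the winners at random. By averaging, some fixed choice of winners forces the same expected regret.

### C.2. Proof of Theorem 7

For $m\le n$ and $b\ge2$, define a *chain* as follows. Split $n$ steps into $m$ phases, each of length at least $\lfloor n/m\rfloor$. Phase $j$ has an independent coin experiment, tuned for that length with $\Delta=0$, and with winner $i_j$. The experts are $(j,i)\in[m]\times[b]$. The loss of $(j,i)$ is the current winner's coin before phase $j$, coin $i$ during phase $j$, and $1$ afterwards.

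Expert $(j,i)$ is revealed at the start of phase $j$, as a child of $(j-1,i_{j-1})$ if $j>1$. During phase $j$, every inactive expert is represented by $(j,i_j)$. The cover and tree conditions hold with $\varepsilon=0$, and every expert has at most $m$ representatives.

The comparator $(m,i_m)$ always receives the winner's coin. In phase $j$, every active expert other than $(j,i_j)$ has mean larger by at least $\delta$. By Lemma 10, the chain forces expected regret
$$\Omega\big(\min\{n,\sqrt{nm\log b}\}\big).\tag{14}$$

Given integers $N\ge2$ and $1\le m_0\le\min\{N,n\}$, choose $m=\max\{1,\lfloor m_0/2\rfloor\}$ and $b=\lfloor N/m\rfloor\ge2$. Then $m\ge m_0/3$ and $e+N/m_0\le e+b+1\le b^3$. So (14) is $\Omega(\min\{n,\sqrt{n\Phi(m_0,N)}\})$, using at most $N$ experts and $m_0$ phases.

We now give three instances.

1. Use one predictor and a chain of representations with $(n,m_0,N)=(T,m_G,N_G)$. Choose the tasks so that they refine the phases or are unions of them. There are $\max\{m,K\}\le S$ groups, and the regret is $\Omega(\min\{T,\sqrt{T\Phi(m_G,N_G)}\})$.
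2. Use one representation and tasks of length at least $\lfloor T/K\rfloor$. In each task, reset the predictor list and run an independent chain with $(n,m_0,N)=(\lfloor T/K\rfloor,\lfloor m_H/K\rfloor,N_H)$, extending its last phase if needed. There are at most $m_H$ phases in all. By the homogeneity of $\Phi$, the regret is $\Omega(\min\{T,\sqrt{T\Phi(m_H,KN_H)}\})$.
3. Use one active predictor with loss $\varepsilon$ and one never-revealed predictor with loss $0$. The regret is $\varepsilon T$.

The largest of the three bounds has the claimed order. When $S=K$, all three instances are stochastic. ∎

### C.3. Proof of Theorem 8

Since $\Phi(K',N_G)=\mathcal O(K'\log N_G)$, it suffices to force each of
$$R_H,\qquad\min\{T_G,\sqrt{T\log N_G}\},\qquad\min\{T_G,\sqrt{T_GK'\log N_G}\}$$
separately, up to constant factors.

For the first, use one representation and tasks of length at least $\lfloor T/K\rfloor$. In each task, apply Lemma 10 independently to $N_H$ predictors with $\Delta=\Delta_H$. For the second, use one predictor, and apply the lemma to $N_G$ representations over all $T$ steps with $\Delta=\Delta_G$. If $M_G=1$, the third quantity is at most the second. So assume $M_G\ge2$.

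We modify the chain to have a gap while its best representation stays hidden for as long as possible. Put
$$b=\Big\lfloor\sqrt{(N_G-1)/K}\Big\rfloor,\qquad n=\min\Big\{T,\Big\lceil\frac{\log b}{4\Delta_G}\Big\rceil\Big\},\qquad m=\min\{K,M_G-1,n\}.$$
As $N_G\ge5K^2$, we have $(N_G-1)/K\ge\max\{4,\sqrt{N_G}\}$. Hence $b\ge2$, $\log b=\Omega(\log N_G)$ and $n=\Omega(T_G)$. Take the chain with parameters $m,b,n$, extend its last phase to step $T$, and subdivide the phases into $K$ tasks. Use one predictor.

*Losses.* Replace each $(j,i)$ by $b$ copies $(j,i,\rho)$, $\rho\in[b]$. At every step, each index $\rho$ is independently *hit* with probability $2\Delta_G$. All copies with a hit index have loss $1$ at that step, and the others keep their loss from the chain. Add a representation $g^*$ that always receives the winner's coin and is never hit. There are $mb^2+1\le N_G$ representations, and the losses are i.i.d. within each task.

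A copy whose mean in the chain is $\mu$ now has mean $\mu+2\Delta_G(1-\mu)$. This expression is increasing in $\mu$, and the winner's mean is at most $1/2$. So every copy has gap at least $\Delta_G$, and also at least its gap in the chain.

*Branching.* For each $\rho$, the copies with that index are revealed and represented as in the chain. Let $\rho^*$ be the index whose first hit comes last, with ties broken by the smallest index; an index that is never hit has first hit at infinity. Up to and including the step of that hit, $g^*$ is represented in phase $j$ by $(j,i_j,\rho^*)$. At the next step, $g^*$ is revealed as a child of its last representative. The time of this branching and the parent are determined by the past. Assumption 2.1 holds with $\varepsilon=0$, and $g^*$ has at most $m+1\le M_G$ representatives.

*Regret.* A given index escapes all hits in the first $n-1$ steps with probability
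$$(1-2\Delta_G)^{n-1}\ge e^{-4\Delta_G(n-1)}\ge1/b.$$
So with probability at least $1-1/e$ some index escapes, and $g^*$ is inactive through step $n$. Condition on any such pattern of hits, which is independent of the coins and winners. The learner then sees no more than in the chain, and each of its actions has at least its gap there. Bound (14) therefore applies.

All other steps and hit patterns contribute nonnegative gaps. Hence the pseudo-regret is $\Omega(\min\{n,\sqrt{nm\log b}\})$. Either $m=n$ or $m\ge K'/2$, and in both cases this is $\Omega(\min\{T_G,\sqrt{T_GK'\log N_G}\})$. ∎
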